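# Knowing the feature distribution does not improve slow minimax rate exponents in binary classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary classification on a countable feature space when the regression function belongs to an arbitrary known class. We compare two minimax excess risks, both in the worst case over all feature distributions. In the first the classifier is told the feature distribution, and in the second it is not. We prove that if the first is $O(n^{-a})$ with $a\le 1/2$, then the second is $O(n^{-a+\delta})$ for every $\delta>0$. Thus no amount of unlabeled data can improve a rate exponent below $1/2$. No condition is imposed on the class or on the noise. The statement is false with three labels.

## 1 Introduction

Let $(X,Y)$ be a random pair with values in $\mathcal X\times\{-1,1\}$. Write $\mu$ for the distribution of $X$, and $f(x)=\mathbf E\{Y|X=x\}$ for the *regression function*. The error probability of a classifier $g$ exceeds the Bayes risk by

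$$L(g)-L^*=\mathbf E\left\{|f(X)|\,I_{\{g(X)f(X)<0\}}\right\}.$$

We are told only that $f$ belongs to a class $\mathcal F$. We take $\mathcal X$ countable to avoid questions of measurability.

For possibly randomized rules $g_n$, based on $n$ independent copies of $(X,Y)$, define

$$R_n=\inf_{g_n}\sup_\mu\sup_{f\in\mathcal F}\left(\mathbf EL(g_n)-L^*\right),\qquad R_n^*=\sup_\mu\inf_{g_n}\sup_{f\in\mathcal F}\left(\mathbf EL(g_n)-L^*\right).$$

In $R_n^*$ the rule may depend on $\mu$. The minimax risk with $n$ labeled and any number of unlabeled observations lies between $R_n^*$ and $R_n$.

Horváth and Lugosi [13] proposed a classifier for this model which selects from a finite skeleton of $\mathcal F$. Their skeleton depends on the features alone, and they remark that unlabeled data could be used to build it. They also stress that classification can be easy for classes in which $f$ cannot be estimated. For such classes, results on regression estimation do not tell us what information about $\mu$ is worth.

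We answer this question for every class, as far as rate exponents up to $1/2$ are concerned. Section 2 states the result. Section 3 reduces it to two bounds involving a dimension of $\mathcal F$. The remaining sections contain the proofs.

## 2 The value of the feature distribution

**Theorem 1** *For every $\delta>0$ there is a constant $C_\delta$ such that, for every class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ and every $n$,*

$$nR_n^2\le C_\delta n^\delta\left(1+\max_{1\le k\le n}k\,(R_k^*)^2\right).$$

**Corollary 1** *If $R_n^*=O(n^{-a})$ with $0<a\le1/2$, then $R_n=O(n^{-a+\delta})$ for every $\delta>0$. Consequently,*

$$\min\left(\frac12,\ \liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}\right)=\min\left(\frac12,\ \liminf_{n\to\infty}\frac{\log(1/R_n^*)}{\log n}\right).$$

The closest earlier results concern noiseless labels or VC classes. Asilis, Devic, Dughmi, Sharan, and Teng [2] show that for noiseless labels, knowing $\mu$ changes the worst-case expected error by at most a constant factor. Göpfert et al. [11] ask whether unlabeled data can improve minimax rates when no assumption relates $\mu$ to the labels. They give a negative answer for VC classes when the admissible labelings are sufficiently rich. Yang [16] determines classification rates for classes in which classification is as hard as regression. Another line of work [4, 6, 7, 10] compares learners separately for each $\mu$. Gaps do occur there, and Theorem 1 does not address that comparison.

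The noiseless result follows by running the rule designed for the empirical distribution of the features. A sample from that distribution contains repeated points. With noise, each repetition needs a new independent label, which the data do not provide. Such labels carry information about $f^2$, and with three labels this obstacle is real.

**Theorem 2** *For every $0<a\le1/2$ there is a class of conditional distributions on three labels for which $R_n^*=O(n^{-a})$, while $R_n\ge cn^{-a/(1+a)}$ for some $c>0$ and all $n$.*

Hence Theorem 1 cannot follow from a reduction that ignores the number of labels. We leave open the binary case for rates faster than $n^{-1/2}$, and whether $n^\delta$ can be replaced by a power of $\log n$. The rule behind Theorem 1 comes from the minimax theorem, and we make no claim about its computational cost.

## 3 A dimension defined by priors

A *prior* $\pi$ is a finitely supported distribution on $\mathcal F$. Write $f_+$ and $f_-$ for the positive and negative parts of $f$, and put

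$$f_\pi=\mathbf E_\pi f,\qquad r_\pi=\min(\mathbf E_\pi f_+,\mathbf E_\pi f_-),\qquad s_\pi=\mathbf E_\pi|f|=|f_\pi|+2r_\pi.$$

Thus $r_\pi(x)$ is the smallest expected excess loss of a guess at $x$. We denote the norm of $L_2(\nu)$ by $\|\cdot\|_\nu$, and relative entropy by KL.

**Definition 1** *Let $\nu$ be a finitely supported measure on $\mathcal X$ of mass at most $n$. The pair $(\nu,\pi)$ is* admissible *if*

$$\|f_{\pi'}-f_\pi\|_\nu^2\le \mathrm{KL}(\pi'\|\pi)\qquad\text{for all priors }\pi'.$$

*Let $d_n$ be the supremum of $\|r_\pi\|_\nu^2$ over admissible pairs.*

Admissibility is the entropy form of a subgaussian inequality. Theorem 1 is the combination of the following two bounds, each valid for every class, every $n$, and every $\delta>0$.

**Theorem 3** $\quad nR_n^2\le C_\delta n^\delta(1+d_n).$

**Theorem 4** $\quad d_n\le C_\delta n^\delta\left(1+\max_{1\le k\le n}k(R_k^*)^2\right).$

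Theorem 4 is the main step. We must construct a feature distribution that stays hard after it is revealed. It has to avoid points where $|f|$ is large, since repeated labels there could identify the Bayes classifier. But the omitted points could identify it too. We therefore choose points one at a time, and adjust the selection probabilities to cancel this information.

Several ingredients have known origins. Lemma 1 is in the spirit of the measure decompositions of Austin [3] and Eldan [9]. The proof of Theorem 3 iterates a PAC-Bayesian estimate [5]. Lemma 3 uses an auxiliary variable as in the Edwards–Sokal coupling [8]. The aim of Lemma 5 is suggested by the spread lemma of Alweiss, Lovett, Wu, and Zhang [1], and the final step uses the second moment method for mixtures [14].

## 4 Proof of Theorem 3

In this section and the next, fix $0<\delta<1/20$. Let $K$ be the power of two in $[n^\delta,2n^\delta)$, and let $j=\lceil2/\delta\rceil+1$, so that $K^{j-1}\ge n^2$. It suffices to prove both theorems for large $n$, with an absolute power of $K$ in place of $n^\delta$. Constants $C,C_0,C_1$ depend only on $\delta$, and $d=d_n$.

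If $V$ is jointly distributed with $f\sim\pi$, we write $\pi_V$ for the posterior, and abbreviate $f_{\pi_V}$ by $f_V$, and so on. Recall that the mutual information is $I(V;f)=\mathbf E\,\mathrm{KL}(\pi_V\|\pi)$. We also use the Gibbs principle

$$\log\int e^\Psi d\rho=\max_\gamma\left(\int\Psi\, d\gamma-\mathrm{KL}(\gamma\|\rho)\right),$$

where the maximum over probability measures is attained at $d\gamma\propto e^\Psi d\rho$.

**Lemma 1** *Let $G$ be a smooth convex function of the prior. Some finite-valued $V$ maximizes $\mathbf EG(\pi_V)-I(V;f)$. It satisfies $I(V;f)\le\mathbf EG(\pi_V)-G(\pi)$, and each of its posteriors satisfies*

$$G(\pi')-G(\pi_v)-\nabla G(\pi_v)\cdot(\pi'-\pi_v)\le\mathrm{KL}(\pi'\|\pi_v)\qquad\text{for all }\pi'.$$

PROOF. Let $F$ be $G$ plus the entropy. We maximize the average of $F$ over representations of $\pi$ as a mixture. A maximum exists by compactness and Carathéodory's theorem. Comparison with a constant $V$ gives the first claim.

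If $\pi'\ll\pi_v$ and $t$ is small, write $\pi_v=t\pi'+(1-t)\pi''$. Optimality gives $tF(\pi')+(1-t)F(\pi'')\le F(\pi_v)$. Differentiating at $t=0$ gives the second claim. □

Taking the maximum over finite-valued $V$, define

$$\Gamma_\nu(\pi)=\max_V\left(\mathbf E\|f_V-f_\pi\|_\nu^2-I(V;f)\right).$$

If $V$ attains this maximum, then all pairs $(\nu,\pi_v)$ are admissible, and

$$I(V;f)\le\mathbf E\|f_V-f_\pi\|_\nu^2\le\Gamma_{2\nu}(\pi).\tag{1}$$

**Lemma 2** *If $\nu$ has mass at most $n$, then $\|r_\pi\|_\nu^2\le4d+\Gamma_\nu(\pi)$ for every prior. If $(\nu,\pi)$ is admissible, then for every $\pi'$,*

$$\big\|s_{\pi'}-|f_\pi|\big\|_\nu^2\le32d+10\,\mathrm{KL}(\pi'\|\pi).\tag{2}$$

PROOF. Let $V$ attain $\Gamma_{\nu/2}(\pi)$. Then $\|r_V\|_\nu^2\le2d$, and $r_\pi\le\mathbf Er_V+\frac12\mathbf E|f_V-f_\pi|$ pointwise. The first claim follows from (1).

If $(\nu,\pi)$ is admissible, then for $f\sim\pi'$ and any $V$,

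$$\mathbf E\|f_V-f_{\pi'}\|_\nu^2\le\mathbf E\|f_V-f_\pi\|_\nu^2\le I(V;f)+\mathrm{KL}(\pi'\|\pi).$$

Thus $\Gamma_\nu(\pi')\le\mathrm{KL}(\pi'\|\pi)$. Now use $|s_{\pi'}-|f_\pi||\le|f_{\pi'}-f_\pi|+2r_{\pi'}$. □

PROOF OF THEOREM 3. Condition on the multiset formed by the $n$ training features and the test feature. Its $n+1$ elements, regarded as distinct, arrive in uniformly random order. There are finitely many deterministic rules for this problem. By the minimax theorem, we may assume that $f$ is drawn from a known prior.

The rule runs for $j$ rounds, reading $n_1=\lfloor n/(2j)\rfloor$ new labels in each. It retains the positions read and a summary of their labels. After $i$ rounds, let $\pi_i$ be the posterior given the retained information, and let $\nu_i$ give mass $2^{-i}K^{-2}$ to each unread position. Put $\Gamma_i=\Gamma_{\nu_i}(\pi_i)$. We choose the summaries so that

$$\mathbf E\Gamma_{i+1}\le(C/K)\,\mathbf E\Gamma_i.\tag{3}$$

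Condition on the information retained so far, and write $\pi=\pi_i$ and $\nu=\nu_i/2$. Let $V$ attain $\Gamma_\nu(\pi)$. Denote its law by $q_0$, and its law given $f$ by $q_f$. Put

$$a_v=f_v-f_\pi,\qquad J(v)=2\langle a_v,f-f_\pi\rangle_\nu-\|a_v\|_\nu^2.$$

Let $\widehat J(v)$ be the unbiased estimate in which the inner product is replaced by the rescaled sum of $a_v(X)(Y-f_\pi(X))$ over the new observations. Each rescaled term is at most $CK^{-2}|a_v(X)|$ in absolute value. Exponential moments of sums sampled without replacement are bounded by those with replacement [12]. Hence, given $f$,

$$\log\mathbf Ee^{\pm K(\widehat J(v)-J(v))}\le C_0\|a_v\|_\nu^2.$$

By the Gibbs principle and Jensen's inequality, every random distribution $q$ on the values of $V$ satisfies

$$\left|\mathbf E\int(\widehat J-J)\,dq\right|\le\mathbf E\,\mathrm{pen}(q),\qquad \mathrm{pen}(q)=\frac1K\left(\mathrm{KL}(q\|q_0)+C_0\int\|a_v\|_\nu^2\,dq\right).$$

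Let $\widehat q$ maximize $\int\widehat J\,dq-\mathrm{KL}(q\|q_0)-\mathrm{pen}(q)$. Comparing with $q_f$ and using (1), we get

$$\mathbf E\left\{\int J\,d\widehat q-\mathrm{KL}(\widehat q\|q_0)\right\}\ge\Gamma_\nu(\pi)-2\mathbf E\,\mathrm{pen}(q_f)\ge\Gamma_\nu(\pi)-\frac{C\Gamma_i}K.$$

Draw $\widehat V\sim\widehat q$, and retain $W$, consisting of $\widehat V$ and the new positions. The positions are independent of $f$, so $I(W;f)\le\mathbf E\,\mathrm{KL}(\widehat q\|q_0)$. Also $\mathbf EJ(\widehat V)\le\mathbf E\|f_W-f_\pi\|_\nu^2$. Finally, refining $W$ optimally and using the chain rule gives

$$\Gamma_\nu(\pi)\ge\mathbf E\|f_W-f_\pi\|_\nu^2-I(W;f)+\mathbf E\Gamma_\nu(\pi_W).$$

These inequalities prove (3), because $\nu_{i+1}\le\nu$.

Since $\Gamma_0\le n$, we have $\mathbf E\Gamma_j\le1$. Predict the sign of $f_{\pi_j}$. The test position is uniform among the unread ones, so the expected excess loss is the expected average of $r_{\pi_j}$ over them. The mass of $\nu_j$ is at least $n/(CK^2)$. Lemma 2 and the Cauchy–Schwarz inequality give $R_n^2\le CK^2(4d+1)/n$. □

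## 5 Proof of Theorem 4

We write $a\lesssim b$ if $a\le C(\log n)^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$.

A *kernel* of order $i$ is a finite sum

$$\Psi(f^1,\dots,f^i)=\sum_\omega c_\omega\prod_{l=1}^i\phi_{l,\omega}(f^l),\qquad c_\omega\ge0,\quad\sum_\omega c_\omega\le n^3,\quad0\le\phi_{l,\omega}\le1.$$

Its mean under $\pi_1\otimes\dots\otimes\pi_i$ is denoted by $\Psi(\pi_1,\dots,\pi_i)$.

**Lemma 3** *(a) Let $\mathbf f=(f^1,\dots,f^i)$ have law proportional to $e^\Psi d\pi^{\otimes i}$. Given $\mathbf f$, let $T=(T_\omega)$ consist of independent Poisson variables whose means are the terms of $\Psi$. Then the $f^l$ are independent given $T$, and $I(T;\mathbf f)\le1+3\log n\cdot\mathbf E\Psi$.*

*(b) Suppose that $\Psi(\pi_1,\dots,\pi_i)\le U+\theta\sum_l\mathrm{KL}(\pi_l\|\pi)$ for all priors $\pi_l$, where $0<\theta\le1/(8\log n)$. Then*

$$\log\int e^\Psi d\pi^{\otimes i}\le(1+8\theta\log n)(U+\theta).$$

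PROOF. (a) The Poisson probabilities contain the factor $e^{-\Psi}$, which cancels $e^\Psi$. What remains is a product over $l$. For the information bound, compare with independent Poisson variables of means $c_\omega/n^3$.

(b) Let $\gamma$ be the law of $\mathbf f$. The numbers $\mathrm{KL}(\gamma\|\pi^{\otimes i})$ and $\log\int e^\Psi d\pi^{\otimes i}$ are nonnegative, with sum $\mathbf E\Psi$. Apply the hypothesis to the conditional laws given $T$:

$$\mathbf E\Psi\le U+\theta\left(\mathrm{KL}(\gamma\|\pi^{\otimes i})+I(T;\mathbf f)\right)\le U+\theta+4\theta\log n\cdot\mathbf E\Psi.$$

Rearranging finishes the proof. □

The next lemma says that a change on an event $A$ can be hidden from $T$ by a small change outside $A$, unless several copies of $T$ detect $A$.

**Lemma 4** *Let $(f,T)$ be a random pair with $f$ finite-valued, and let $A$ be an event determined by $f$. Let $0\le z(f)\le I_A$ and $0<\epsilon\le1$. Write $p_m=\mathbf P\{A|T_1,\dots,T_m\}$, where the $T_i$ are independent copies of $T$ given $f$. There is a function $0\le c(f)\le\epsilon I_{A^c}$ such that*

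$$\mathbf E\left(\mathbf E\{z-c|T\}\right)^2\le\frac4{n^2}+4\left(\frac{16}\epsilon\right)^{j-1}\int_{n^{-2}}^1\mathbf Ep_{m(y)}^j\,dy,\qquad m(y)=\left\lceil\frac{128\log n}y\right\rceil.$$

PROOF. Let $c$ minimize the left-hand side, and call the minimum $\sigma^2$. Put $\zeta=\mathbf E\{z-c|T\}$, $\bar\zeta=\mathbf E\{\zeta|f\}$, and $a=\mathbf E\bar\zeta_+I_A$. On $A^c$, optimality forces $c=\epsilon$ where $\bar\zeta>0$, and $c=0$ where $\bar\zeta<0$. Therefore

$$\sigma^2=\mathbf E(z-c)\bar\zeta\le a-\epsilon\,\mathbf E\bar\zeta_+I_{A^c}.$$

In particular, $\sigma^2\le a$ and $\mathbf E\bar\zeta_+\le2a/\epsilon$.

Let $\widehat\zeta$ be the average of $\zeta$ over $m(y)$ copies of $T$. Chebyshev's inequality gives $\mathbf P\{|\widehat\zeta-\bar\zeta|>y/2\}\le a/(32y\log n)$. Splitting according to whether $p_{m(y)}\le\epsilon/16$, we also have

$$\mathbf P\{A,\ \widehat\zeta>3y/2\}\le\frac\epsilon{16}\mathbf P\{\widehat\zeta>3y/2\}+\left(\frac{16}\epsilon\right)^{j-1}\mathbf Ep_{m(y)}^j.$$

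Thus

$$\mathbf P\{A,\ \bar\zeta>2y\}\le\frac\epsilon{16}\mathbf P\{\bar\zeta>y\}+\frac a{16y\log n}+\left(\frac{16}\epsilon\right)^{j-1}\mathbf Ep_{m(y)}^j.$$

Integrate over $[n^{-2},1]$. The left-hand side gives at least $a/2-n^{-2}$, and each of the first two terms on the right gives at most $a/8$. □

We can now select points while preserving a concentration inequality. Below, $\mu$ is a finitely supported probability measure, and each $f$ has an associated set $A(f)\subset\mathcal X$. We are given functions $0\le z(f,x)\le I_{\{x\in A(f)\}}$ and $\kappa(f,x)\in[0,1]^3$. Put $\bar\kappa=(1-z)\kappa$. As before, a prior in a subscript denotes averaging over $f$.

**Lemma 5** *Let $\epsilon$ be a fixed negative power of $\log n$, let $M\le n$ be an integer, and put $\xi=\bar\kappa_\pi$. Assume that $M\|\xi\|_\mu^2\ge K$ and that, for all $\pi'$,*

$$K^2M\int\left(|\bar\kappa_{\pi'}-\xi|^2+\pi'\{x\in A(f)\}^j\right)\mu(dx)\le\mathrm{KL}(\pi'\|\pi)+1.\tag{4}$$

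*For large $n$ there is a variable $\Theta$, jointly distributed with $f\sim\pi$, which determines a multiset $S$ of at most $2M$ points, with the following properties.*

*(a) For each $\phi(f,x)\ge0$, the expectation $\mathbf E\sum_{x\in S}\phi(f,x)$ lies between $M\,\mathbf E\int(1-z)\phi\,d\mu$ and $1+\epsilon$ times this number.*

*(b) With probability at least $1-2n^{-3}$, all priors $\pi'$ satisfy*

$$\sum_{x\in S}|\kappa_{\pi'}(x)|^2\le(1+C\epsilon)M\|\xi\|_\mu^2+\frac C\epsilon\,\mathrm{KL}(\pi'\|\pi_\Theta).$$

*The constant $C$ does not depend on $\epsilon$.*

PROOF. In round $i=1,\dots,2M$, draw $x_i\sim\mu$ and keep it with probability $D_i(f,x_i)/2$. Here $D_i=1-z+c_i$, and $0\le c_i\le\epsilon I_{\{x\notin A(f)\}}$ will be chosen from the past. Let $\sigma_i=1$ if the point is kept, and $\sigma_i=-1$ otherwise. Let $\Theta=(x_i,\sigma_i)_{i\le2M}$, and let $S_i$ consist of the points kept in the first $i$ rounds. Since $1-z\le D_i\le(1+\epsilon)(1-z)$, property (a) holds for $S=S_{2M}$.

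Let $\mathbf E_0$ refer to the law under which the $\sigma_i$ are fair signs. After $i$ rounds the posterior is proportional to

$$\rho_i(f)=\pi(f)\prod_{l\le i}\big(1+\sigma_l(D_l(f,x_l)-1)\big).$$

For $j$ functions $f^1,\dots,f^j$, define

$$\chi_x=\sum_{l<l'}\kappa(f^l,x)\cdot\kappa(f^{l'},x),\qquad\bar\chi=\sum_{l<l'}\int\bar\kappa(f^l,x)\cdot\bar\kappa(f^{l'},x)\,\mu(dx),\qquad\alpha=\mu\Big(\bigcap_lA(f^l)\Big).$$

With $\gamma=\epsilon/M$ and $\epsilon'=\epsilon(1+C_1\epsilon)/2$, put

$$\Psi_i=(1-\gamma)^i\left(\epsilon\sum_{x\in S_i}\chi_x+(2M-i)\epsilon'\bar\chi+KM\alpha\right),\qquad\Phi_i=\int e^{\Psi_i}d\rho_i^{\otimes j}.$$

We shall choose $c_{i+1}$ so that

$$\mathbf E_0\{\Phi_{i+1}|\text{past}\}\le e^\gamma\Phi_i.\tag{5}$$

We may assume $\rho_i\ne0$. Let $\Psi$ be $\Psi_{i+1}$ with $S_i$ in place of $S_{i+1}$. Put $\Phi=\int e^\Psi d\rho_i^{\otimes j}$, and let $\mathbf E'$ refer to the law $e^\Psi d\rho_i^{\otimes j}/\Phi$. By Jensen's inequality,

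$$\Phi_i\ge\Phi\exp\left(\gamma\,\mathbf E'\Psi+(1-\gamma)^{i+1}\epsilon'\,\mathbf E'\bar\chi\right).\tag{6}$$

Attach to this law the variable $T$ of Lemma 3, and let $\tilde\pi$ be the common marginal of the $f^l$. For any $V$ jointly distributed with $f^1$, consider $j$ independent draws from the posterior given $V$. Their joint law has marginals $\tilde\pi$, and its relative entropy with respect to $\tilde\pi^{\otimes j}$ is at most $jI(V;f^1)$. Compare it with the maximizer in the Gibbs principle. The terms $j\,\mathrm{KL}(\tilde\pi\|\rho_i)$ cancel. Since $\Psi\ge KM\alpha/2$, we obtain

$$\frac{KM}2\int\mathbf E'\,\tilde\pi_V\{x\in A(f)\}^j\,\mu(dx)\le\mathbf E'\Psi+jI(V;f^1).$$

If $V$ consists of $m$ conditionally independent copies of $T$, then $I(V;f^1)\lesssim m(1+\mathbf E'\Psi)$ by Lemma 3. Choose $c_{i+1}(\cdot,x)$ by Lemma 4 for each $x$, and write $D^l=D_{i+1}(f^l,x)$. Since $\int_{n^{-2}}^1m(y)\,dy\lesssim1$, we have

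$$\int\mathbf E'\left(\mathbf E'\{D^l-1|T\}\right)^2d\mu\lesssim\frac{1+\mathbf E'\Psi}{KM}.\tag{7}$$

This holds for $l=1$ by construction, and for every $l$ by symmetry.

Averaging over $x_{i+1}$ and $\sigma_{i+1}$ gives

$$\frac{\mathbf E_0\{\Phi_{i+1}|\text{past}\}}\Phi=1+\sum_{J}\mathbf E'\int\prod_{l\in J}(D^l-1)\,d\mu+\frac12\mathbf E'\int\left(e^{(1-\gamma)^{i+1}\epsilon\chi_x}-1\right)\prod_lD^l\,d\mu,$$

where $J$ runs over the nonempty subsets of $\{1,\dots,j\}$ of even size. The $f^l$ are independent given $T$, and $|D^l-1|\le1$. So each term of the sum is at most the left-hand side of (7), and the sum is at most $\gamma(1+\mathbf E'\Psi)$ for large $n$.

Since $D^l\le(1+\epsilon)(1-z(f^l,x))$ and $\chi_x\le3j^2$, the last term is at most $(1-\gamma)^{i+1}\epsilon'\mathbf E'\bar\chi$ for a suitable $C_1$. Together with (6), this proves (5).

To bound $\Phi_0$, use the arithmetic–geometric mean inequality and

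$$\|\bar\kappa_{\pi'}\|_\mu^2\le(1+\epsilon)\|\xi\|_\mu^2+(2/\epsilon)\|\bar\kappa_{\pi'}-\xi\|_\mu^2.$$

By (4), Lemma 3(b) applies to $\Psi_0$ with $\theta=C/K$, and gives

$$\log\Phi_0\le(1+C\epsilon)\,\epsilon\binom j2M\|\xi\|_\mu^2.$$

The true law of $\Theta$ has density $|\rho_{2M}|$, the total mass of $\rho_{2M}$, with respect to the reference law. Under the true law, each of the events $|\rho_{2M}|<n^{-3}$ and $\Phi_{2M}/|\rho_{2M}|>n^3e^{2\epsilon}\Phi_0$ therefore has probability at most $n^{-3}$. Outside these events,

$$\log\int e^{\Psi_{2M}}d\pi_\Theta^{\otimes j}\le\log\Phi_0+C\log n.$$

Apply the Gibbs principle to $(\pi')^{\otimes j}$. Since $(1-\gamma)^{2M}\ge1-2\epsilon$ and $M\|\xi\|_\mu^2\ge K$, this gives (b). □

The last lemma relates random designs to $R_k^*$. Consider a finite list of sites $x\in\mathcal X$, and intensities $w_f(x)\ge0$ such that $|f(x)|\le h$ whenever $w_f(x)>0$. Draw $f$ from a prior. Independently at each site, place a Poisson number of particles with mean $w_f(x)$. Give each particle a Poisson number, with mean $\ell=1/(Kh^2)$, of independent labels of mean $f(x)$. Let $O$ be the whole configuration, and $Z$ the number of particles.

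**Lemma 6** *Let $0\le\psi_\pm(f,x)\le\min(f_\pm(x),\psi^*)$, and put $W_\pm(x)=\mathbf E\{w_f(x)\psi_\pm(f,x)|O\}$. If $E_k$ is the event that there are fewer than $k$ labels, then*

$$\mathbf E\sum_x\min(W_+,W_-)\le R_k^*\,\mathbf EZ+\psi^*\mathbf EZI_{E_k}+K^{-1/2}\,\mathbf E\sum_x(W_++W_-).$$

PROOF. Run a nearly optimal rule for the empirical distribution of the particles on $k$ randomly chosen labeled pairs. Given $f$, the particles, and the complement of $E_k$, these pairs are an i.i.d. sample from that distribution. Charge each particle $\psi_+$ for a negative prediction and $\psi_-$ for a positive one. Up to an arbitrarily small error, the expected total charge is at most the sum of the first two terms on the right.

By the Mecke formula [15], the expected charge also equals the sum over sites of the expected charge of an added particle, weighted by $w_f(x)$. Replacing the labels of the added particle by fair signs changes their law by at most $\sqrt{\ell h^2}=K^{-1/2}$ in total variation. After this replacement, the prediction is independent of $f$ given $O$. Its conditional weighted charge is then at least $\min(W_+,W_-)$. □

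PROOF OF THEOREM 4. Assume $d\ge K^{10}$. We find $k\le n$ with $k(R_k^*)^2\gtrsim d/K^9$.

The *bands* of level $a$ are $(a,2a]$ and $[-2a,-a)$, for powers of two $n^{-2}\le a\le1/2$. The *mass* of a band $I$ at $x$ is $\mathbf E|f(x)|I_{\{f(x)\in I\}}$, and its probability is denoted by $p_{I,\pi}(x)$.

*Step 1: a homogeneous piece.* Take an admissible pair with $\|r_\pi\|_\nu^2\ge d/2$. Points with $r_\pi<1/n$ contribute at most $1/n$, and restricting $\nu$ preserves admissibility. By the pigeonhole principle, exchanging the two labels if necessary, we may assume that on the support of $\nu$,

$$f_\pi\ge0,\qquad r\le r_\pi<2r,\qquad\beta\le s_\pi<2\beta,$$

and that a fixed negative band $I_-$ of level $b$ has mass $\approx r$. Here $r\ge1/(2n)$ and $\beta\ge r$ are powers of two, and $b\gtrsim r$. The total mass $N$ of $\nu$ satisfies $Nr^2\approx d$. Put

$$\mu=\frac\nu N,\qquad B=\frac{Nr\beta^2}{K\min(b,\beta)}\ge\frac{Nr\beta}K.$$

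*Step 2: a stable prior.* Apply Lemma 1 to

$$G(\pi')=\frac12\|f_{\pi'}\|_\nu^2-B\sum_I\int\log(p_{I,\pi'}+n^{-3})\,d\mu.$$

Admissibility gives $I(V;f)\le I(V;f)/2+CB\log^2n$. Hence $\mathbf E\|f_V-f_\pi\|_\nu^2\lesssim B$. Each pair $(\nu/2,\pi_v)$ is admissible, so $\|r_v\|_\mu^2\le2d/N\lesssim r^2$.

Let $q_V(x)$ be the posterior mass of $I_-$. Then

$$\min(q_V,r_V)\ge q_V-\min(2b,(f_V)_-).$$

The expected $\mu$-integral of the subtracted term is $\lesssim r/\sqrt K$. Indeed, if $\beta\ge8r$, then $f_\pi\ge\beta/2$, and the term is at most $C(f_V-f_\pi)^2\min(b,\beta)/\beta^2$. If $\beta<8r$, then $B\lesssim Nr^2/K$, and the Cauchy–Schwarz inequality applies.

Thus $\int\min(q_V,r_V)\,d\mu$ has mean $\gtrsim r$, and it is always $\lesssim r$. So it is $\gtrsim r$ with probability $\gtrsim1$. By Markov's inequality, we can choose such a posterior $\pi_1$ which also has $\int\mathbf E_{\pi_1}f_-\,d\mu\lesssim r$ and $\int s_{\pi_1}d\mu\lesssim\beta$. Since $\|r_{\pi_1}\|_\mu\lesssim r$, the Paley–Zygmund and Markov inequalities give a set $\mathcal X_1$ with $\mu(\mathcal X_1)\gtrsim1$ on which, under $\pi_1$,

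$$I_-\text{ has mass}\approx r,\qquad\mathbf Ef_-\lesssim r,\qquad\mathbf Ef_+\gtrsim r,\qquad s_{\pi_1}\le\beta'\quad\text{for some }\beta'\approx\beta.$$

Call $x$ *stable* for $\pi'$ if $(p_{I,\pi'}+n^{-3})/(p_{I,\pi_1}+n^{-3})\in[3/4,5/4]$ for all bands $I$. Outside this interval $y-1-\log y\ge1/40$, so Lemma 1 gives

$$\mu\{x\text{ is not stable for }\pi'\}\le40\,\mathrm{KL}(\pi'\|\pi_1)/B.\tag{8}$$

Choose $r'\approx r$ such that, under $\pi_1$, every point of $\mathcal X_1$ has a positive band of mass at least $r'$. Call such bands *heavy*, and put $H=K\max(b,\beta)$. Shrinking $\mathcal X_1$ by a polylogarithmic factor, we may assume that one of the following holds throughout $\mathcal X_1$, for a fixed heavy band $I_+$ of level $a$.

- (i) We have $b\le a\le H$.
- (ii) No heavy band has level in $[b,H]$, and $a<b$. Among positive bands of level below $b$, the band $I_+$ has the largest mass, which lies in a fixed interval $[u,2u]$.
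- (iii) The lowest heavy band is $I_+$, and $a>H$.

*Step 3: case (i).* Put $M=B/K$ and $h=2H$. Apply Lemma 6 on $\mathcal X_1$, with prior $\pi_1$ and

$$w_f(x)=M\mu(x)\sum_\pm\frac{I_{\{f(x)\in I_\pm\}}}{p_{I_\pm,\pi_1}(x)},\qquad\psi_\pm=bI_{\{f(x)\in I_\pm\}},\qquad k=\lfloor\ell M/K\rfloor.$$

We have $\mathbf EZ\le2M$ and $w_f\le n^2M\mu$. Comparison with intensity $M\mu$ and fair labels shows that $I(O;f)\lesssim M$. By (8), the expected measure of the points that are not stable given $O$ is $\lesssim1/K$. Hence $\mathbf E\sum\min(W_+,W_-)\gtrsim Mb$.

On the other hand, $\mathbf E\sum(W_++W_-)\le2Mb$. Chebyshev's inequality, applied when $Z\ge2k/\ell$, gives $\mathbf EZI_{E_k}\le4k/\ell\le4M/K$. Therefore $R_k^*\gtrsim b$. Finally,

$$k\approx\frac{Nr\beta^2}{K^6\min(b,\beta)\max(b,\beta)^2},$$

so $k\le n$ and $kb^2\gtrsim d/K^6$.

*Step 4: removing large values in cases (ii) and (iii).* Define the following.

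| | $I_1$ | its level $\lambda$ | $I_2$ | $h$ | $A(f)$ | $t$ |
|---|---|---|---|---|---|---|
| (ii) | $I_-$ | $b$ | $I_+$ | $Kb$ | $\{\lvert f\rvert>h\}$ | $\max(1,u/r)$ |
| (iii) | $I_+$ | $a$ | $I_-$ | $2a$ | $\{\lvert f\rvert>a\}$ | $1$ |

Let $z$ be the indicator of $A(f)$, with one exception. In case (iii), when $f(x)\in I_+$, let $1-z$ be $r'$ divided by the mass of $I_+$ at $x$ under $\pi_1$. In case (iii) also set $u=r$. Put $p=r/\lambda$ and

$$\kappa_1=I_{\{f(x)\in I_1\}},\qquad\kappa_2=\frac{|f(x)|I_{\{f(x)\in I_2\}}}{2t\lambda},\qquad\kappa_3=\max\left(\kappa_1,\frac{|f(x)|I_{\{x\notin A(f)\}}}{th}\right).$$

Each coordinate is at most $\min(1,|f|/\lambda)$. Also $t\approx u/r$ and $tp\lesssim1$. Under $\pi_1$ and on $\mathcal X_1$, the definitions of the cases give

$$\mathbf E\bar\kappa_1\approx p,\qquad\mathbf E\bar\kappa_2\approx p,\qquad\mathbf E\bar\kappa_3\lesssim p,\qquad\mathbf P\{x\in A(f)\}\lesssim1/K.\tag{9}$$

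For the last bound, note that $\mathbf P\{|f|>H\}\le\beta'/H$, and that $\mathbf P\{h<|f|\le H\}\lesssim r/h$ in case (ii).

Apply Lemma 1 to the prior $\pi_1$ and

$$G(\pi')=\frac{N\lambda^2}{K^2}\int_{\mathcal X_1}\left(|\bar\kappa_{\pi'}|^2+\pi'\{x\in A(f)\}^j\right)d\mu.$$

We claim that the resulting $V$ has $I(V;f)\lesssim B/K$. Put $\Delta=(s_V-\beta')_+$. Inequality (2) for $(\nu/2,\pi_1)$ gives

$$N\,\mathbf E\int_{\mathcal X_1}\Delta^2d\mu\lesssim d+I(V;f).$$

Each coordinate $y$ of $\bar\kappa_V$ is at most $s_V/\lambda$, so

$$y^2\le2\beta'y/\lambda+4\Delta^2/\lambda^2,\qquad\mathbf Ey\lesssim r/\lambda.$$

Similarly, with $H'=\max(H,\lambda)$,

$$\pi_V\{|f(x)|>H'\}^j\le(2\beta'/H)^j+4\Delta^2/\lambda^2.$$

The rest of $A(f)$ is empty unless we are in case (ii) with $b<\beta$. In that case its expected probability is $\lesssim r/b\le r\beta/\lambda^2$. Adding these estimates, we get

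$$I(V;f)\le\mathbf EG(\pi_V)\lesssim\frac{Nr\beta+I(V;f)}{K^2},$$

which proves the claim.

By (8), some posterior $\pi_2$ is stable on a set $\mathcal X_2\subset\mathcal X_1$ with $\mu(\mathcal X_2)\gtrsim1$. The relations (9) then hold on $\mathcal X_2$ under $\pi_2$.

Replace $\mu$ by its normalized restriction to $\mathcal X_2$. For $y,y'\in[0,1]$,

$$(y')^j-y^j-jy^{j-1}(y'-y)\ge(y')^j-jy^{j-1}.$$

Together with (9) and $K^{j-1}\ge n^2$, the last assertion of Lemma 1 now gives (4) for $\pi_2$, with an integer $M\approx N\lambda^2/K^4$. For $\xi=\bar\kappa_{\pi_2}$ we have $M\|\xi\|_\mu^2\approx Mp^2\approx d/K^4$.

Let $\Theta$ and $S$ be given by Lemma 5, with $\epsilon$ chosen below. By part (a), almost surely each $x\in S$ satisfies $x\notin A(f)$ or $f(x)\in I_1$. In particular, $|f|\le h$ on $S$.

*Step 5: the hard design.* Given $\Theta$, generate $O$ on the sites of $S$, with

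$$w_f(x)=\tau(1+t\kappa_1(f,x)),\qquad\tau=1/(Kt)^2.$$

Let $Q$ be the law with intensity $\tau$ and fair labels, and let $L_f$ be the density of $O$ with respect to $Q$. For two functions in the support of $\pi_\Theta$, using primes for the second, the Poisson generating function gives

$$\log\mathbf E_QL_fL_{f'}=\tau\sum_{x\in S}\left(t^2\kappa_1\kappa_1'+(1+t\kappa_1)(1+t\kappa_1')(e^{\ell ff'}-1)\right)\le\frac9{K^2}\sum_{x\in S}\kappa\cdot\kappa'.$$

Here we used $\kappa_1\le\kappa_3$ and $(1+t\kappa_1)|f|/h\le2t\kappa_3$.

Put $\widehat\kappa=\mathbf E\{\kappa|\Theta,O\}$ and $\bar L=\int L_f\,d\pi_\Theta$. Draw $f,f'$ independently from the posterior given $(\Theta,O)$, and apply Jensen's inequality to the logarithm of $\bar L\exp(K^{-1}\sum_S\kappa\cdot\kappa')$. Since $\mathbf E\{\log\bar L|\Theta\}\ge0$,

$$\frac1K\,\mathbf E\left\{\sum_S|\widehat\kappa|^2\,\Big|\,\Theta\right\}\le\log\int\exp\left(\left(\frac1K+\frac9{K^2}\right)\sum_S\kappa\cdot\kappa'\right)d\pi_\Theta^{\otimes2}.$$

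On the event in Lemma 5(b), Lemma 3(b) applies to the right-hand side with $\theta\lesssim1/K$. Off that event, $\sum_S|\widehat\kappa|^2\le6M$. Hence

$$\mathbf E\sum_S|\widehat\kappa|^2\le(1+C\epsilon)M\|\xi\|_\mu^2.$$

Lemma 5(a) gives $\mathbf E\sum_S\widehat\kappa\cdot\xi\ge M\|\xi\|_\mu^2$ and $\mathbf E\sum_S|\xi|^2\le(1+\epsilon)M\|\xi\|_\mu^2$. It follows that

$$\mathbf E\sum_S|\widehat\kappa-\xi|^2\le C\epsilon M\|\xi\|_\mu^2.\tag{10}$$

Also $\mathbf E|S|\ge0.9M$, so $|S|\ge M/2$ with probability at least $1/5$. Fix a value of $\Theta$ for which $|S|\ge M/2$ and (10) holds conditionally, with $5C$ in place of $C$. By (9), if $\epsilon$ is a sufficiently small power of $\log n$, depending only on $\delta$, then

$$\mathbf E\sum_S\min(\widehat\kappa_1,\widehat\kappa_2)\gtrsim Mp,\qquad\mathbf E\sum_S(\widehat\kappa_1+\widehat\kappa_2)\lesssim Mp.$$

The bands $I_1$ and $I_2$ have opposite signs. Apply Lemma 6 with $\lambda\kappa_1$ and $2t\lambda\kappa_2$ as the two functions $\psi_\pm$, and with $k=\lfloor\ell\tau M/8\rfloor$. The functions $W_\pm$ are $\tau(1+t)\lambda\widehat\kappa_1$ and $2\tau t\lambda\widehat\kappa_2$. Since $t\lambda p\approx u$,

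$$\mathbf E\sum\min(W_+,W_-)\gtrsim\tau Mu,\qquad\mathbf E\sum(W_++W_-)\lesssim\tau Mu,\qquad\mathbf EZ\lesssim\tau M.$$

Moreover $k\approx N\lambda^2/(K^7t^2h^2)$ and $\lambda\le h\le K\lambda$, so $k\le n$ and $ku^2\gtrsim d/K^9$.

Both $k$ and $\tau M$ are $\gtrsim K$, and $Z$ dominates a Poisson variable of mean $\tau M/2$. By Poisson tail bounds and the Cauchy–Schwarz inequality, $\mathbf EZI_{E_k}$ is smaller than any power of $1/n$. Lemma 6 now gives $R_k^*\gtrsim u$, and hence $k(R_k^*)^2\gtrsim d/K^9$. □

## 6 Proof of Theorem 2

In this section $c$ and $C$ are positive absolute constants. Let $\alpha=2^{-i}$ with $i\ge3$, let $k=\alpha^{-2}$, and let $q\ge4k^2$ be prime. A *curve* in the plane $\mathbb F_q^2$ is the graph of a polynomial of degree less than $k$. Two curves share fewer than $k$ points.

Let $w$ be either the zero function or $1-2I_G$ for a curve $G$. Put $b=-1$ in the first case and $b=1$ in the second. On the labels $\{-1,0,1\}$, define

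$$\mathbf P\{Y=0|x\}=\frac{1+w(x)}8,\qquad\mathbf P\{Y=\pm1|x\}=\frac{7-w(x)}{16}\pm\frac{\alpha b}2.$$

The best prediction is $b$. Predicting $-b$ has excess loss $\alpha$, and predicting $0$ has at least this excess loss.

*Known feature distribution.* The bounded variable $U=8I_{\{Y=0\}}-1$ has conditional mean $w(X)$. Suppose first that the atoms of mass at least $1/(100k)$ carry at least half of $\mu$. Then $C\sqrt k$ observations contain two equal features with probability at least $1/2$. The product of their values of $U$ has mean $0$ if $b=-1$, and mean $1$ if $b=1$.

Otherwise, condition $\mu$ on the remaining points. Two curves now share mass at most $1/50$, so at most three curves have mass above $1/3$. Every nonzero $w$ therefore has inner product at least $1/3$ with one of at most four known functions: the constant $1$, or $1-2I_G$ for one of these curves.

In both cases, Hoeffding's inequality gives a test for $b$ from $m$ observations with error probability at most $Ce^{-cm/\sqrt k}$.

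Now take $D=\lceil\alpha^{1-1/a}\rceil$ disjoint planes, with $w$ chosen separately in each. If their masses are $\mu_1,\dots,\mu_D$, they contribute at most

$$\sum_lC\alpha\mu_le^{-cn\mu_l/\sqrt k}\le C\alpha D\sqrt k/n=CD/n$$

to the excess risk. Let $\mathcal X$ be the disjoint union of these planes over all $i\ge3$, again with separate choices of $w$. Use the tests where $\alpha\ge n^{-a}$, and predict $1$ elsewhere. Summing a geometric series gives $R_n^*=O(n^{-a})$.

*Unknown feature distribution.* Choose the smallest $i$ with $n\le D/(64\alpha^2)$, and give its $D$ planes equal mass. In each plane, independently, let $b$ be a fair sign. If $b=-1$, distribute the mass uniformly over the plane. If $b=1$, choose a uniformly random polynomial $P$ of degree less than $k$, let $G$ be its graph, and distribute the mass uniformly over the graphs of $P$ and $P+1$.

Attach to each observation a sign $\zeta$, equal to $w(X)$ if $b=1$ and to an independent fair sign if $b=-1$. By linearity, the label may be generated with $\zeta$ in place of $w(X)$. For at most $k$ points with given distinct abscissae, the ordinates and signs are independent and uniform, whatever $b$ is.

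The plane of the test point contains more than $k$ points, counting the test point, with probability at most $n/(Dk)\le1/8$. Among at most $k$ points, an abscissa is repeated with probability at most $1/8$. Given its sign, each label contributes at most $8\alpha^2$ to the relative entropy between the two values of $b$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most

$$\frac18+\frac18+\sqrt{4\alpha^2n/D}\le\frac12.$$

Every rule thus misses $b$ with probability at least $1/4$. So $R_n\ge\alpha/4$, which is of order $n^{-a/(1+a)}$. □
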